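# Recovering Watermarked Text from Guessable Paraphrases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Shahabi and Song introduced recoverable watermarks, whose verifier reconstructs a language model's original output from a modified copy. Their schemes handle bit substitutions. We show that the copy need not resemble the original at all.

Cut a response into phrases of $B=\Theta(\log\lambda)$ bits of surprisal each, and group the phrases into blocks. Suppose that the text has constant entropy rate and is rewritten with at most constant expansion. Suppose also that an efficient guesser, reading a rewritten block, can list $2^{(1-\varepsilon)B}$ strings that include all but a small constant fraction of the block's phrases. Whenever this holds for two consecutive blocks, our verifier recovers the first one verbatim.

The watermark is undetectable, publicly verifiable and unforgeable, and its embedding does not depend on the guesser. Prompts and responses have a fixed polynomial length bound. The scheme is stateless under one-way functions and the permuted codes assumption for folded Reed–Solomon codes. One-way functions alone suffice if the generator keeps a counter whose values the verifier enumerates.

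For a memoryless model with prompt $X$, sentence $Y$ and paraphrase $Z$, we obtain a sharp threshold. All but a vanishing fraction of the response can be recovered in polynomial time if $H(Y\mid Z)<H(Y\mid X)$. No undetectable watermark achieves this if $H(Y\mid Z)>H(Y\mid X)$.

## 1 Introduction

A watermark that survives editing will also appear on texts that the model never wrote. Lin, Shahabi and Song [LSS26] address this with two guarantees. *Unforgeability* says that accepted text is close to a real response. *Recoverability* says that the verifier can produce that response, so that a reader can see what was changed.

**The choice of closeness.** Their framework starts from a closeness predicate. It needs a steganography scheme and a property-preserving hash for that predicate, and they instantiate it for substitutions. Someone who wants to disguise generated text is more likely to paraphrase or translate it, which can replace every word. There is no accepted metric for such changes, and the generator does not know which one will be applied. We therefore ask:

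> Can a single watermark let a verifier recover the model's exact words from a paraphrase? How much must the paraphrase preserve?

**Closeness as guessability.** A paraphrase makes the original easier to guess. We take this as the definition of closeness. The verifier may use any efficient guessing procedure, such as a language model asked to undo the paraphrase. The guesser can be very inaccurate. Where a phrase cost the model $B$ bits of randomness, it may make $2^{(1-\varepsilon)B}$ guesses. The watermark identifies the correct guesses, fills in the missing phrases and authenticates the result.

### 1.1 Our results

Fix an entropy rate $\alpha$ and a margin $\varepsilon$. A *phrase* ends when its surprisal reaches $B=\Theta(\log\lambda)$ or its length reaches $B/\alpha$. In the first case it is *rich*. A *block* consists of $m=\mathrm{poly}(\lambda)$ phrases.

**Definition 1.1 (Guessability, informal version of Definition 3.1).** A *guesser* maps a text to at most $2^{(1-\varepsilon)B}$ strings. A block is *$\beta$-guessable* from $\zeta$ if, on some substring of $\zeta$ of length $O(mB/\alpha)$, the guesser lists at least $\beta m$ rich phrases of the block.

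**Theorem 1.2 (Informal version of Theorem 6.1).** Fix a polynomial bound on the lengths of prompts and responses, and let $\gamma=\alpha\varepsilon/40$. Assume one-way functions and the permuted codes assumption for folded Reed–Solomon codes. Every efficient language model has a stateless, undetectable, public key watermark with the following properties for every efficient guesser fixed independently of the keys.

- If some block is $\varepsilon$-guessable from $\zeta$, the watermark is detected. Text that is independent of the keys is not flagged.
- If two consecutive blocks are $(1-\gamma)$-guessable from $\zeta$, the first is recovered exactly.
- Every recovered block is a real block of a real response and is $(1-\gamma)$-guessable from $\zeta$.

One-way functions alone suffice if the generator keeps a counter and the verifier's time may grow polynomially with its value.

The verifier needs neither the prompt nor the generating model. Adversaries against robustness and unforgeability know the verification key and choose prompts adaptively.

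**The threshold for paraphrases.** Consider a model that turns each item $X$ of its prompt into a sentence $Y$, and a rewriter that turns each sentence into $Z$.

**Theorem 1.3 (Informal version of Theorem 6.3).** Suppose the triples $(X,Y,Z)$ are i.i.d. with finite support. If $H(Y\mid Z)<H(Y\mid X)$, then under the assumptions of Theorem 1.2 the verifier recovers a long response verbatim, apart from a final segment of vanishing relative length. If $H(Y\mid Z)>H(Y\mid X)$, no undetectable watermark allows this, even with an unbounded verifier.

For example, let a sentence consist of a meaning $M$ and a wording $V$, and let the prompt influence only the meaning. Let the rewriter keep the meaning and choose a new wording independently. Then $H(Y\mid Z)=H(V\mid M)$, while $H(Y\mid X)=H(M\mid X)+H(V\mid M)$. The discarded wording is therefore recoverable whenever $H(M\mid X)>0$, that is, whenever the model had any freedom in what to say.

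**Other consequences.** The same construction tolerates a constant rate of worst-case insertions and deletions, together with rearrangements, when all phrases are rich (Corollary 6.2). The list size in Theorem 1.2 cannot be raised to $2^{(1+\varepsilon)B}$, and $\gamma$ is optimal up to an absolute constant (Proposition A.1).

### 1.2 Related work

**Unforgeable and recoverable watermarks.** Signatures were embedded in generated text in [FGJ+23, CG24]. The closest work to ours is [LSS26]. It tolerates a constant rate of substitutions with a secret key, and a subconstant rate with a public key in the random oracle model. We take from it the goal of recovery and the idea of placing a signed sketch of each block in the next block. Our stateless scheme uses a different and less established assumption.

**Pseudorandom codes.** Undetectability and the segmentation of text by surprisal come from [CGZ24]. Pseudorandom codes [CG24] have led to watermarks that can be detected after substitutions or edits [GM24, CGG+25, MMP26]. Our sampler is a variant of the hashing and coupling method of [GM24].

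The permuted codes assumption is due to [CGG+25], who also use list recovery of folded Reed–Solomon codes, to detect watermarks after edits. We use lists of nearly the full alphabet size in the exponent, which accommodates arbitrary guessers. The algebra for that regime comes from [PV05, GR08, GUV09].

**Paraphrase robustness.** Semantic watermarks [LPH+24] aim at detection after paraphrasing. Retrieval [KSK+23] finds the original by storing every response. We know of no earlier undetectable watermark that provably reconstructs a response from a paraphrase. Sufficiently powerful rewriting removes any watermark [ZEF+24], so some condition on the rewriter is unavoidable.

**Information theory.** The condition in Theorem 1.3 is equivalent to $I(Y;Z)>I(X;Y)$. It is familiar from coding with side information [GP80], authentication under distortion [MWC05] and reversible stegotext [SS09]. Those results use exponentially large random codebooks for memoryless sources and channels, and our converse is a standard argument of that kind. Our contribution is to reach the threshold in polynomial time, undetectably and unforgeably, by an embedding that applies to any autoregressive model. Recovery from a syndrome follows [SW73, DORS08].

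## 2 Technical Overview

### 2.1 From guesses to text

**Filtering the guesses.** The key contains random functions $h_1,\dots,h_m$ on phrases. Given a uniformly random target of slightly fewer than $B$ bits, we can sample a rich phrase that hashes to the target without changing the model's distribution.

Most of the target for position $i$ is a symbol $c_i$ of $(1-\varepsilon/2)B$ bits. We call $c=(c_1,\dots,c_m)$ the *beacon*. A verifier who knows the beacon can test every guess at every position. A wrong guess passes with probability $2^{-(1-\varepsilon/2)B}$, so few survive.

An adversary who knows the key can look for wrong guesses that pass. However, it influences the guesser only through a string of $O(mB)$ bits. A union bound over all such strings shows that only $O(m)$ guesses ever survive, however complicated the guesser is.

**Finding the beacon.** Undetectability requires a fresh beacon in every block. The verifier must find it before filtering, from lists that are much longer than the block and carry no information about order. We use a permuted, noisy folded Reed–Solomon codeword of low rate. Interpolation with high degree recovers such a codeword from lists of this size, so the verifier can simply try every guess at every position.

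**Completing the text.** The rest of each target carries a symbol of an encoded payload. The payload holds a syndrome and a signature of the previous block. After filtering, the average list size is constant. List recovery at constant rate then gives the payload, and a further list recovery gives the previous block. The signature rules out wrong outputs.

### 2.2 Discussion

**Why guess short phrases?** A short description of the whole response $y$ given $\zeta$ would not suffice. If $\zeta=y\oplus\mathrm{PRG}(r)$, the seed $r$ is such a description, but no efficient verifier can tell $\zeta$ from random text.

**Limitations.** Running times and key sizes are polynomials of large degree, and the scheme is not meant for deployment. We do not test whether particular real paraphrasers leave phrases guessable. As in [LSS26], the last block of an excerpt is not recovered. Unforgeability applies to recovery. Detection from an $\varepsilon$ fraction of the phrases is only claimed to be sound.

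## 3 Watermarking Definitions

**Notation.** Logarithms are binary, and $\lambda$ is the security parameter. Inequalities between parameters are asserted for large $\lambda$. We ignore the negligible error in sampling rational probabilities with fair coins.

Fix constants $\alpha,\varepsilon\in\{1/2,1/3,\dots\}$, an integer constant $C\ge1$ and a polynomial $N=N(\lambda)$. Given integers $B$ and $m$, put
$$W=B/\alpha,\qquad L=CmW.$$

**Language models.** A model $Q$ is a deterministic polynomial-time algorithm that maps a context to the rational probability that the next bit is 1. We write $Q(z\mid\pi)$ for the probability of the continuation $z$ after context $\pi$. Prompts have at most $N$ bits. Responses have exactly $N$ bits, with padding if the model stops early.

**Phrases and blocks.** The *phrase* following $\pi$ is the shortest continuation $z$ with $Q(z\mid\pi)\le2^{-B}$ or $|z|=W$. It is *rich* if $Q(z\mid\pi)\le2^{-B}$. Let $\mu_\pi$ be its distribution under $Q$.

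Starting from the prompt, this rule parses a response into phrases. Successive groups of $m$ complete phrases are its *blocks*. Unlike the blocks of [LSS26], these depend on the prompt and the model.

**Definition 3.1 (Guessability).** A *guesser* $G$ is a deterministic algorithm running in time $\mathrm{poly}(\lambda)$. It maps $u\in\{0,1\}^{\le L}$ to a set $G(u)\subseteq\{0,1\}^{\le W}$ of size at most $2^{(1-\varepsilon)B}$.

A *window* of $\zeta$ is a substring of length at most $L$. A block $(z_1,\dots,z_m)$ is *$\beta$-guessable from $\zeta$* if some window $u$ satisfies
$$\big|\{i: z_i\text{ is rich and }z_i\in G(u)\}\big|\ge\beta m.$$

Knowing the prompt is not enough to make a block guessable. Fix $u$, and then sample a response from $Q$. Given the past, each phrase is rich and in $G(u)$ with probability at most $2^{-\varepsilon B}$. A given block therefore has $\varepsilon m$ such phrases with probability at most $2^{m-\varepsilon^2Bm}$.

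**Definition 3.2 (Security).** A scheme consists of polynomial-time algorithms $\mathsf{Gen}$, $\mathsf{Wat}$, $\mathsf{Det}^G$ and $\mathsf{Rec}^G$. Key generation outputs $(\mathsf{vk},\mathsf{sk})$. Each call $\mathsf{Wat}(\mathsf{sk},x)$ internally chooses an identifier $\mathsf{id}$ and outputs a response. On input $(\mathsf{vk},\zeta)$, the algorithm $\mathsf{Det}^G$ outputs a bit and $\mathsf{Rec}^G$ outputs a set of triples $(\mathsf{id},j,\xi)$.

1. *Undetectability.* No PPT algorithm without the keys distinguishes an oracle for $\mathsf{Wat}(\mathsf{sk},\cdot)$ from an oracle that samples responses from $Q$.
2. *Soundness.* For every fixed $\zeta$ of polynomial length, $\mathsf{Det}^G$ accepts with negligible probability over the keys.

For the remaining properties, a PPT adversary receives $\mathsf{vk}$, queries $\mathsf{Wat}$ adaptively and outputs $\zeta$. Each property must hold except with negligible probability.

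3. *Robust detection.* If a block of an observed response is $\varepsilon$-guessable from $\zeta$, then $\mathsf{Det}^G$ accepts.
4. *Robust recovery with tolerance $\gamma$.* Whenever blocks $j$ and $j+1$ of an observed response are both $(1-\gamma)$-guessable from $\zeta$, the output contains $(\mathsf{id},j,\xi)$. Here $\mathsf{id}$ is the response's identifier and $\xi$ is the text of block $j$.
5. *Unforgeable recovery.* For every output $(\mathsf{id},j,\xi)$, exactly one observed response has identifier $\mathsf{id}$. Its $j$-th block has text $\xi$ and is $(1-\gamma)$-guessable from $\zeta$.

By property 5, outputs with the same identifier and consecutive indices concatenate to a substring of one real response.

## 4 Preliminaries

One-way functions give pseudorandom functions [GGM86, HILL99]. They also give existentially unforgeable signatures for messages of arbitrary polynomial length, with a fixed signature length $n_{\rm sig}=\mathrm{poly}(\lambda)$ [NY89, Rom90].

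### 4.1 Folded Reed–Solomon codes

Let $\mathbb F$ be a finite field of characteristic 2, let $g$ generate $\mathbb F^*$, and let $k\le ms\le|\mathbb F|-1$. The code $\mathrm{FRS}(\mathbb F,s,m,k)$ encodes a polynomial $f$ of degree less than $k$ as the $m$ symbols
$$\big(f(g^{(i-1)s}),\dots,f(g^{is-1})\big)\in\mathbb F^s,\qquad i\in[m].$$
Its rate is $k/(sm)$, and its folding parameter $s$ will always be constant. The *agreement* of a word $w$ with a set $\Lambda\subseteq[m]\times\mathbb F^s$ is the number of indices $i$ with $(i,w_i)\in\Lambda$.

The next lemma is the method of [PV05, GR08, GUV09]. We include the proof because we need it in two different regimes.

**Lemma 4.1 (List recovery).** Let $t\le m$. Suppose that positive integers $r\le s$, $A$ and $D$ satisfy
$$A\binom{D+r}{r}>(s-r+1)|\Lambda|,\qquad A+Dk\le(s-r+1)t.$$
Then all codewords with agreement at least $t$ with $\Lambda$ can be found in time $\mathrm{poly}(|\mathbb F|^s)$.

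*Proof.* Find a nonzero $P(X,Y_1,\dots,Y_r)$, of degree less than $A$ in $X$ and total degree at most $D$ in the other variables, such that
$$P(g^{(i-1)s+o},v_{o+1},\dots,v_{o+r})=0\quad\text{for all }(i,v)\in\Lambda,\ 0\le o\le s-r.$$
By the first inequality, this homogeneous linear system has more unknowns than equations.

Suppose $f$ has agreement at least $t$. Then $P(X,f(X),\dots,f(g^{r-1}X))$ has at least $(s-r+1)t$ roots and degree less than $A+Dk$, so it is zero.

Write $\phi=|\mathbb F|$. The polynomial $E=X^{\phi-1}-g$ is irreducible, and $f(gX)\equiv f(X)^\phi\pmod E$ [GR08, Lemma 3.5]. Thus, in the field $\mathbb F[X]/(E)$, the residue of $f$ is a root of
$$P(X,Y,Y^\phi,\dots,Y^{\phi^{r-1}}).$$
The second inequality gives $A,D<\phi$. Hence nonzero coefficients of $P$ remain nonzero modulo $E$, and distinct monomials in $Y_1,\dots,Y_r$ become distinct powers of $Y$. The displayed polynomial is therefore nonzero, and its degree in $Y$ is less than $\phi^r$.

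Berlekamp's algorithm finds its roots. Each root determines at most one $f$, because $k\le\phi-1$. Keep those with the required agreement. ∎

**Corollary 4.2 (Short lists; cf. [GW13]).** For constants $\ell\ge1$ and $\gamma\in(0,1)$ there is a constant $s_0(\ell,\gamma)$ with the following property. Suppose $s\ge s_0$, $m\ge4/\gamma$, $|\Lambda|\le\ell m$, and the rate is $\rho\le1-\gamma$. Then all codewords with agreement at least $(\rho+\gamma)m$ can be found in time $\mathrm{poly}(|\mathbb F|^s)$. The same holds for the words with any given syndrome.

*Proof.* Take $r=\lceil4\ell/\gamma\rceil$, $s_0=\lceil3r/\gamma\rceil$, $D=1$ and $A=\lfloor(s-r+1)\ell m/(r+1)\rfloor+1$. The first inequality of Lemma 4.1 holds. Since $s-r+1\ge2r/\gamma$,
$$\frac{A+k}{s-r+1}\le\frac{\gamma m}4+1+\rho m+\frac{\gamma m}2\le(\rho+\gamma)m.$$
For a given syndrome, find one word with that syndrome by linear algebra. Subtract it from the lists, decode, and add it back. ∎

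### 4.2 Permuted codes

**Assumption 4.3 (Permuted folded Reed–Solomon codes).** Let $s\in\mathbb N$ and $\eta,c\in(0,1)$ be constants. Let $q$ be a power of two with $\lambda\le q\le\mathrm{poly}(\lambda)$, and put $m=\lfloor(q-1)/s\rfloor$. Sample once a secret random permutation $\psi$ of $[m]$ and secret random permutations $\varphi_1,\dots,\varphi_m$ of $\mathbb F_q^s$.

To draw a sample, take a uniform $w\in\mathrm{FRS}(\mathbb F_q,s,m,\lceil q^c\rceil)$ and form $(\varphi_i(w_{\psi(i)}))_{i\in[m]}$. Then replace each symbol by a uniform one independently with probability $\eta$. Any polynomial number of samples is computationally indistinguishable from uniform.

This is the permuted codes assumption [CGG+25, Definition 3.1] for the stated code family. That paper also adopts it for folded Reed–Solomon codes, although the parameter choices here are ours. Any $\lfloor q^c/s\rfloor=\lambda^{\Omega(1)}$ symbols of $w$ are jointly uniform, which corresponds to the dual distance condition in its general conjecture. The assumption is recent, and its Reed–Solomon version is under cryptanalytic study [LS26].

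## 5 Embedding and Filtering Phrases

### 5.1 Parameters

Set
$$\gamma=\alpha\varepsilon/40,\qquad\eta=\gamma/4,\qquad\ell=2(C/\alpha+2)/\varepsilon.$$
Let $q=2^\kappa$ be the least power of two that is at least $\lambda+n_{\rm sig}$. Choose an integer constant $a\ge s_0(\ell,\gamma)$ with $q^a\ge\lambda N$, and put
$$s=(4/\varepsilon-2)a,\qquad B=4a\kappa/\varepsilon,\qquad m=\lfloor(q-1)/s\rfloor.$$
Then $B=\Theta(\log\lambda)$, $m=\Theta(q)$, and
$$2^B=q^{s+2a},\qquad2^{(1-\varepsilon)B}=q^{s-2a}.\tag{1}$$

Let $\Sigma=\mathbb F_q^s$, $\Delta=\mathbb F_q^a$ and $\mathcal T=\Sigma\times\Delta$. For $i\in[m]$, let
$$h_i=(h_i^1,h_i^2):\{0,1\}^{\le W}\to\mathcal T$$
be independent, uniformly random functions. Since $W=O(\log\lambda)$, their tables have polynomial size. For the same reason, $\mu_\pi$ can be tabulated in polynomial time.

### 5.2 Embedding a target

Fix a context $\pi$ and an index $i$. Let $M_\tau$ be the $\mu_\pi$-mass of the rich phrases with $h_i(z)=\tau$. Put
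$$\omega=\sum_\tau M_\tau,\qquad p=|\mathcal T|\min_\tau M_\tau\le\omega.$$

**Algorithm $\mathsf{Embed}(\pi,i,\tau)$.** If $p=0$, sample from $\mu_\pi$. Otherwise:

- With probability $p$, sample from $\mu_\pi$ conditioned on being rich and hashing to $\tau$.
- With probability $1-p$, sample $z$ with probability proportional to
$$\nu(z)=\begin{cases}\mu_\pi(z)\Big(1-\dfrac p{|\mathcal T|M_{h_i(z)}}\Big)&z\text{ rich},\\[2mm] \mu_\pi(z)&\text{otherwise.}\end{cases}$$

The weights $\nu(z)$ are nonnegative and sum to $1-p$. A call *misses* if it outputs a rich phrase whose hash is not $\tau$.

**Lemma 5.1 (Embedding).** For every $h$, if $\tau$ is uniform then $\mathsf{Embed}(\pi,i,\tau)$ has distribution $\mu_\pi$. Moreover, except with negligible probability over $h$, a call misses with probability at most $\eta$ for all $i$, all $\tau$ and all $|\pi|\le2N$ simultaneously.

*Proof.* The first claim is immediate if $p=0$. Otherwise, for uniform $\tau$, the first branch outputs a rich $z$ with probability $p\,\mu_\pi(z)/(|\mathcal T|M_{h_i(z)})$. The second branch outputs any $z$ with probability $\nu(z)$. These add up to $\mu_\pi(z)$.

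The rich phrases have total $\nu$-weight $\omega-p$, so a miss has probability at most $\omega-p$ for every target. This bound also holds when $p=0$.

Over the choice of $h$, each $M_\tau$ is a sum of independent variables in $[0,2^{-B}]$, and its mean is $\omega/|\mathcal T|\le1/|\mathcal T|$. The Chernoff bound and (1) give
$$\Pr\Big[M_\tau<\frac{\omega-\eta}{|\mathcal T|}\Big]\le\exp\Big(-\frac{\eta^22^B}{2|\mathcal T|}\Big)=\exp(-\eta^2q^a/2).$$
There are at most $2^{2N+1}m|\mathcal T|$ triples $(\pi,i,\tau)$, and $q^a\ge\lambda N$. So, except with negligible probability, $p\ge\omega-\eta$ for all $\pi$ and $i$. ∎

### 5.3 Filtering

For a string $u\in\{0,1\}^{\le L}$ and a word $c\in\Sigma^m$, define
$$\mathsf{Cand}(u,c)=\{(i,z):z\in G(u),\ h_i^1(z)=c_i\}.$$

**Lemma 5.2 (Few survivors).** Fix a guesser $G$. With probability at least $1-2^{1-Bm}$ over $h$, we have $|\mathsf{Cand}(u,c)|\le\ell m$ for all $u$ and all $c$.

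*Proof.* Fix $u$ and $c$. There are at most $mq^{s-2a}$ pairs $(i,z)$ with $z\in G(u)$. Each survives independently with probability $q^{-s}$. The probability of at least $\ell m$ survivors is at most
$$\binom{mq^{s-2a}}{\ell m}q^{-s\ell m}\le\Big(\frac e\ell\,q^{-2a}\Big)^{\ell m}\le2^{-\varepsilon B\ell m/2}=2^{-(C/\alpha+2)Bm}.$$
There are at most $2^{L+1}\cdot2^{Bm}=2^{1+(C/\alpha+1)Bm}$ pairs $(u,c)$. A union bound finishes the proof. ∎

### 5.4 Beacons

Each block uses a fresh *seed* $f$, which determines a word $\mathsf{Beacon}(f)\in\Sigma^m$. There are two versions.

- **Stateless.** The seed is a uniform polynomial over $\mathbb F_q$ of degree less than $k=\lceil q^{\varepsilon/4}\rceil$. Its beacon is its codeword in $\mathrm{FRS}(\mathbb F_q,s,m,k)$, permuted by $\psi,\varphi_1,\dots,\varphi_m$ as in Assumption 4.3.
- **Counter.** The seed is the number of blocks begun so far under the key. Its beacon is the value of a pseudorandom function at that number. The verifier is given, in unary, a polynomial upper bound on the counter, and seeds range up to that bound.

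Let $\mathsf{Seeds}(u)$ be the set of seeds $f$ such that $\mathsf{Beacon}(f)_i\in h_i^1(G(u))$ for at least $\varepsilon m/2$ indices $i$.

**Lemma 5.3 (Finding the seed).** In both versions, $\mathsf{Seeds}(u)$ is computable in polynomial time. For each fixed $u$, it is empty except with negligible probability over $h$.

*Proof.* In the counter version, try every seed.

In the stateless version, undo the permutations on the lists $h_i^1(G(u))$. This gives a set $\Lambda$ of size at most $mq^{s-2a}$. Apply Lemma 4.1 with
$$r=s,\qquad t=\varepsilon m/2,\qquad A=\lfloor\varepsilon m/4\rfloor,\qquad D=\lfloor A/k\rfloor.$$
Its second inequality holds because $A+Dk\le2A\le t$. For the first, note that $D=\Omega(q^{1-\varepsilon/4})$ and $\varepsilon s/4\le a$. Since $s$ is constant,
$$A\binom{D+s}s\ge\frac{AD^s}{s!}=\Omega(mq^{s-a}),$$
which exceeds $mq^{s-2a}$.

Now fix $u$, a seed and its beacon. The events $\mathsf{Beacon}(f)_i\in h_i^1(G(u))$ are independent over $i$, and each has probability at most $q^{-2a}$. So the seed lies in $\mathsf{Seeds}(u)$ with probability at most $2^mq^{-a\varepsilon m}$. Both versions have at most $2^{O(m)}$ seeds, so the union bound is negligible. ∎

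## 6 Recoverable Watermarking from Guesses

### 6.1 The construction

**Theorem 6.1.** Fix $\alpha,\varepsilon,C,N$ and a model $Q$ as in Section 3, and take the parameters of Section 5.1. Assume that one-way functions exist. For every guesser $G$ fixed independently of the keys:

1. The counter version of the scheme below satisfies Definition 3.2 with $\gamma=\alpha\varepsilon/40$. Its verifier runs in time polynomial in $\lambda$, $|\zeta|$ and the bound on the counter.
2. If Assumption 4.3 also holds, the stateless version satisfies Definition 3.2 with the same $\gamma$. Its verifier runs in time polynomial in $\lambda$ and $|\zeta|$.

The algorithms $\mathsf{Gen}$ and $\mathsf{Wat}$ do not depend on $G$.

We use two further codes. Both have folding parameter at least $a$, so Corollary 4.2 applies to them.

**The text code.** This code is over $\mathbb F_{q^2}$, with length $m$, folding $s'=W/(2\kappa)+1$ and dimension $\lfloor(1-3\gamma)s'm\rfloor$. A symbol has $W+2\kappa$ bits. It can therefore hold an injective encoding $\langle z,b\rangle$ of a phrase $z$ and a bit $b$ recording whether $z$ is rich.

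A block thus becomes a word $w$ of $m$ symbols. Its syndrome $\mathsf{Syn}(w)$ has bit length at most
$$3\gamma m(W+2\kappa)+2\kappa\le4\gamma mW=0.4\,a\kappa m.$$

**The payload code.** This is $\mathrm{FRS}(\mathbb F_q,a,m,\lfloor am/2\rfloor)$, with encoder $\mathsf{Enc}$ and alphabet $\Delta$. A message has $\lfloor am/2\rfloor\kappa$ bits. After a syndrome, $\Theta(q\log q)$ bits remain. These suffice for a $\lambda$-bit identifier, a block index and a signature.

**Algorithm $\mathsf{Gen}$.** Sample the tables $h_i$, the keys of $\mathsf{Beacon}$, a signature key pair, and an independent pseudorandom function $\mathsf{Pad}$ from seeds to $\Delta^m$. The secret key contains everything. The verification key contains everything except the signing key.

**Algorithm $\mathsf{Wat}(\mathsf{sk},x)$.** Choose a uniform $\mathsf{id}\in\{0,1\}^\lambda$. For $j=1,2,\dots$, generate block $j$ as follows.

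1. If $j=1$, let the payload be zero. Otherwise let $w$ be the word of block $j-1$, and let the payload be
$$\big(\mathsf{id},\ j-1,\ \mathsf{Syn}(w),\ \mathsf{Sign}(\mathsf{id},j-1,w)\big).$$
2. Take a fresh seed $f$. Obtain $c'$ from $\mathsf{Beacon}(f)$ by replacing each symbol by a uniform one independently with probability $\eta$.
3. Put $v=\mathsf{Enc}(\text{payload})+\mathsf{Pad}(f)$.
4. For $i=1,\dots,m$, append $\mathsf{Embed}(\pi,i,(c'_i,v_i))$, where $\pi$ is $x$ followed by the text so far.

Stop as soon as the text has at least $N$ bits, and output the first $N$.

**Algorithm $\mathsf{Det}^G(\mathsf{vk},\zeta)$.** Accept if $\mathsf{Seeds}(u)\ne\emptyset$ for some window $u$.

**Algorithm $\mathsf{Rec}^G(\mathsf{vk},\zeta)$.** A *reading* is a triple $(u,f,S)$ in which $u$ is a window, $f\in\mathsf{Seeds}(u)$, and $S=\mathsf{Cand}(u,\mathsf{Beacon}(f))$ has size at most $\ell m$. For every ordered pair of readings $(u,f,S)$ and $(u',f',S')$, do the following.

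1. Find all payloads whose codewords have agreement at least $(1-2\gamma)m$ with
$$\{(i,\ h_i^2(z)-\mathsf{Pad}(f')_i):(i,z)\in S'\}.$$
2. For each such payload $(\mathsf{id},j,\mathsf{syn},\sigma)$, find all words $w$ with syndrome $\mathsf{syn}$ that have agreement at least $(1-2\gamma)m$ with
$$\{(i,\langle z,1\rangle):(i,z)\in S\}.$$
3. For each such $w$, check that $\sigma$ is a valid signature on $(\mathsf{id},j,w)$. Check also that at least $(1-\gamma)m$ symbols of $w$ have the form $\langle z,1\rangle$ with $z\in G(u)$. If both checks pass, output $(\mathsf{id},j,\xi)$, where $\xi$ is the concatenation of the phrases of $w$.

### 6.2 Proof of Theorem 6.1

**Efficiency and soundness.** There are polynomially many windows. By Lemma 5.3, all readings can be listed in polynomial time. The two codes have rates at most $1/2$ and $1-3\gamma$, so Corollary 4.2 implements steps 1 and 2. Soundness follows from Lemma 5.3 and a union bound over windows.

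**Undetectability.** First replace $\mathsf{Pad}$ by a random function. Seeds never repeat in the counter version, and they repeat with negligible probability in the stateless version. We may therefore replace each $v$ by a fresh uniform word.

After this change, seeds are used only to form the words $c'$. Replace these by fresh uniform words too. This is justified by pseudorandomness of the function in the counter version, and by Assumption 4.3 in the stateless version.

Every target is now uniform and independent of $h$ and of the preceding text. By Lemma 5.1, each phrase has conditional distribution $\mu_\pi$. The end of a phrase is a stopping time, so concatenating these phrases and truncating gives exactly a response of $Q$.

**A good event.** Fix $h$ satisfying the conclusions of Lemmas 5.1 and 5.2. These conclusions cover all contexts and all windows, including those chosen with knowledge of $\mathsf{vk}$.

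Call a position in a block *spoiled* if its beacon symbol was resampled or its call to $\mathsf{Embed}$ missed. Resampling occurs independently with probability $\eta$. A miss has probability at most $\eta$ given the entire past, including all the targets of the block.

Each of the two counts is therefore stochastically dominated by $\mathrm{Bin}(m,\eta)$, and exceeds $2\eta m$ with probability at most $e^{-\eta m/3}$. Except with negligible probability, every generated block has at most $4\eta m=\gamma m$ spoiled positions. Assume this from now on.

Consider a block $(z_1,\dots,z_m)$ with seed $f$ that is $\beta$-guessable through a window $u$. For at least $(\beta-\gamma)m$ indices $i$, the phrase $z_i$ is rich, lies in $G(u)$ and satisfies
$$h_i(z_i)=\big(\mathsf{Beacon}(f)_i,\ \mathsf{Enc}(\text{payload})_i+\mathsf{Pad}(f)_i\big).\tag{2}$$

**Robust detection.** Take $\beta=\varepsilon$. Since $\gamma\le\varepsilon/2$, equation (2) gives $f\in\mathsf{Seeds}(u)$.

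**Robust recovery.** Let blocks $j$ and $j+1$, with seeds $f$ and $f'$, be $(1-\gamma)$-guessable through windows $u$ and $u'$. In each block, (2) holds at $(1-2\gamma)m$ or more indices. Thus $f\in\mathsf{Seeds}(u)$ and $f'\in\mathsf{Seeds}(u')$. By Lemma 5.2, both give readings.

Consider this pair of readings. Equation (2) for block $j+1$ shows that step 1 finds that block's payload. This payload contains the syndrome and signature of the word $w$ of block $j$.

At each index satisfying (2) for block $j$, we have $(i,z_i)\in S$ and $w_i=\langle z_i,1\rangle$. So step 2 finds $w$. Its signature is valid, and the second check holds because block $j$ is $(1-\gamma)$-guessable through $u$. Hence block $j$ is output.

**Unforgeable recovery.** A signature forger can sample all the other keys itself, simulate $\mathsf{Wat}$ with its signing oracle, and run $\mathsf{Rec}^G$ on the adversary's text. Therefore, except with negligible probability, every $(\mathsf{id},j,w)$ that passes step 3 was signed by $\mathsf{Wat}$.

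A block is signed only when generation continues past its end, so it lies completely within the response. Identifiers are distinct except with negligible probability. Thus $w$ is the word of block $j$ of a unique response, with the correct richness bits. The second check in step 3 then says exactly that this block is $(1-\gamma)$-guessable through $u$. ∎

### 6.3 Instantiating the guesser

We use the fact that $L$ and $LW^2$ are at most $q^2$, while $2^{\varepsilon B}=q^{4a}$. The guesser can therefore afford to try all alignments.

**Language models.** Let $R$ be any language model that is given a window $u$ and a pointer $p\in[L]$ and asked for the original wording. List every $z\in\{0,1\}^{\le W}$ such that
$$R(z\mid u,p)\ge2^{-(1-2\varepsilon)B}\quad\text{for some }p.$$
For each pointer and each length there are at most $2^{(1-2\varepsilon)B}$ such strings, so this is a guesser. A rich phrase is listed whenever its surprisal under $R$, at some pointer, is at most $(1-2\varepsilon)B$.

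**A universal guesser.** Fix a universal machine and a polynomial time bound $T$. Run every program of length less than $(1-\varepsilon)B$ on $u$ for $T$ steps, and list the outputs of length at most $W$. This takes polynomial time. A phrase is listed exactly when its time-bounded conditional Kolmogorov complexity satisfies $K^T(z\mid u)<(1-\varepsilon)B$. The resulting verifier needs no description of the rewriting process.

**Corollary 6.2 (Edits and rearrangements).** Take $\varepsilon=1/2$ and $C=2$, and make the assumptions of either part of Theorem 6.1. There is $\delta=\Omega(\alpha^2/\log(1/\alpha))$ and a guesser for which the following holds except with negligible probability.

Take two consecutive blocks in which all phrases are rich. In each, let the adversary make at most $\delta mW$ insertions, deletions and substitutions, then cut the result in at most $\gamma m/2$ places and reorder the pieces. The first block is recovered from any text containing the two results.

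Since a block has at most $mW$ bits, this permits an edit rate of at least $\delta$.

*Proof.* Choose $\beta=\Theta(\alpha/\log(1/\alpha))$ with $\beta<1$ and $\beta\log(33/\beta)\le\alpha/4$. Put $\delta=\gamma\beta/2$. Let $G(u)$ list the strings of length at most $W$ that are within $\beta W$ edits of a substring of $u$ of length at most $2W$.

An edit script has at most $3W$ steps, and a step other than copying has four possible types. Hence
$$|G(u)|\le(L+1)(2W+1)\sum_{j\le\beta W}\binom{3W}j4^j\le q^2(33/\beta)^{\beta W}\le2^{B/2}.$$
In each block, at most $\gamma m/2$ phrases receive more than $\beta W$ edits, and at most $\gamma m/2$ are cut. All the others are listed. The modified block has length at most $2mW=L$, so Theorem 6.1 applies. ∎

### 6.4 The threshold for memoryless paraphrases

Let $X\to Y\to Z$ be a fixed Markov chain with rational law $P$. Each variable ranges over a finite prefix-free set of nonempty strings of length at most $d$. Let $n=n(\lambda)$ be a polynomial with $n=\omega(q\log q)$, and put $N=dn$.

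The prompt consists of i.i.d. words $X_1,\dots,X_n$. The model independently draws sentences $Y_t\sim P(\cdot\mid X_t)$ and then pads with zeros. The rewriter independently draws $Z_t\sim P(\cdot\mid Y_t)$. Write $y=Y_1\cdots Y_n$ and $\zeta=Z_1\cdots Z_n$.

**Theorem 6.3.**

1. Suppose $H(Y\mid Z)<H(Y\mid X)$, and make the assumptions of either part of Theorem 6.1. For suitable $\alpha,\varepsilon,C$ and $G$, the scheme recovers all but the last $3mW=o(n)$ bits of $y$ from $\zeta$, except with negligible probability.
2. Suppose $H(Y\mid Z)>H(Y\mid X)$. Consider any undetectable watermark and any algorithm, efficient or not, that maps the keys and $\zeta$ to $2^{o(n)}$ strings. The probability that one of these is a prefix of $y$ missing only $o(n)$ bits is $o(1)$.

*Proof of part 1.* Write $H_1=H(Y\mid X)$ and $H_2=H(Y\mid Z)$. Choose $\varepsilon$ with $H_2<(1-3\varepsilon)H_1$, choose $\alpha\le H_1/(2d)$, and take $C=2d$. Put $n_0=\lceil(1+\varepsilon)B/H_1\rceil$, so that $d(n_0+1)\le W$.

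The guesser tries every starting position in $u$ and attempts to parse $n_0+1$ words of $Z$ from there. It finds all sequences of $n_0+1$ sentences whose conditional probability given these words is at least $2^{-(1-2\varepsilon)B}$. It outputs all their substrings. This takes polynomial time and gives $O(LW^2)\,2^{(1-2\varepsilon)B}\le2^{(1-\varepsilon)B}$ strings.

First let the response be unwatermarked. Call an index $t\le n-n_0$ *typical* if
$$\sum_{j=t+1}^{t+n_0}\log\frac1{P(Y_j\mid X_j)}\ge B\qquad\text{and}\qquad\sum_{j=t}^{t+n_0}\log\frac1{P(Y_j\mid Z_j)}\le(1-2\varepsilon)B.$$
The first sum has mean at least $(1+\varepsilon)B$. The second has mean at most $(1-2\varepsilon-3\varepsilon^2)B+O(1)$. Each has independent bounded summands, so by Hoeffding's inequality $t$ is atypical with probability $2^{-\Omega(B)}$.

Suppose a phrase starts in a typical sentence $t$. By the first inequality, its surprisal reaches $B$ by the end of sentence $t+n_0$, and hence within $W$ bits. So the phrase is rich and is a substring of $Y_t\cdots Y_{t+n_0}$. By the second inequality, it is listed on any window containing $Z_t\cdots Z_{t+n_0}$.

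Now take any interval of at most $mW$ indices and split it into residue classes modulo $n_0+1$. Within a class, the events of being atypical are independent. Their expected number is $O(m2^{-\Omega(B)})=o(m/B)$. By the Chernoff bound, a class has more than $\gamma m/(d(n_0+1))$ atypical indices with probability $2^{-\Omega(m/B)}$, which is negligible. A union bound shows that, except with negligible probability, every such interval has at most $\gamma m/d$ atypical indices.

Consider a block that ends in or before sentence $n-n_0$. It meets at most $mW$ sentences, and at most $d$ phrases start in any one sentence. So at most $\gamma m$ of its phrases start in atypical sentences. The rewritings of the sentences it meets, together with the next $n_0$, form a window of length at most $d(mW+n_0)\le L$. Every such block is therefore $(1-\gamma)$-guessable.

This last event can be tested in polynomial time from the prompt, the response and $\zeta$, without the keys. By undetectability, it also holds for watermarked responses except with negligible probability. Theorem 6.1 recovers all these blocks but the last, with their indices, and outputs no false block. At most $2mW+dn_0\le3mW$ bits remain. ∎

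*Proof of part 2.* Append all possible suffixes of length $o(n)$ to the listed strings. The list $\mathcal L(\zeta)$ still has size $2^{o(n)}$, so it suffices to bound $\Pr[y\in\mathcal L(\zeta)]$.

The hypothesis says that $I(Y;Z)<I(X;Y)$. Choose rationals $c_1,c_2$ with $I(Y;Z)<c_2<c_1<I(X;Y)$, and write $P$ also for the $n$-fold product law. Let $E$ be the event that the response parses into $n$ sentences and
$$P(x\mid y)\ge2^{c_1n}P(x),\qquad P(\zeta\mid y)\le2^{c_2n}P(\zeta).$$
For unwatermarked responses, $\Pr[E]=1-o(1)$ by the law of large numbers. Since $E$ is efficiently testable, the same holds for watermarked responses.

Fix the keys and the listing algorithm's coins, which are independent of the prompt. For any fixed $y$, the prompts satisfying the first inequality have total probability at most $2^{-c_1n}$. The rewriter's output depends only on $y$. Therefore
$$\Pr[E\text{ and }y\in\mathcal L(\zeta)]\le\sum_\zeta\sum_{y\in\mathcal L(\zeta)}2^{-c_1n}\,2^{c_2n}P(\zeta)\le2^{-(c_1-c_2)n+o(n)}.$$
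Averaging over the keys and coins, and adding $\Pr[\neg E]$, gives the claim. ∎

## A Lower Bounds for List Size and Tolerance

In this appendix, guessers may output $2^{\theta B}$ strings, and $\gamma$ is an arbitrary tolerance.

**Proposition A.1.** Let $0<\theta\le1/\alpha$ and $0\le\gamma<1$ be constants with
$$(1-\gamma)\theta+\gamma/\alpha>1.$$
Let $m=\lambda^{\Theta(1)}$ and $B=\Theta(\log\lambda)$. Suppose that $B/\log m$ and $N/(mW)$ exceed sufficiently large constants. Then there are a model and a guesser for which no undetectable watermark has robust recovery with tolerance $\gamma$.

*Proof.* Let $J$ be a large constant, and let the prompt be a uniform string of $Jm(W-B)$ bits. The model alternately copies the next $W-B$ bits of the prompt and outputs $B$ uniform bits. After $Jm$ rounds it pads with zeros. Each round is a rich phrase of length $W$. By undetectability, a watermarked response also copies the prompt correctly, except with negligible probability.

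In each of the $J$ blocks, the adversary keeps the first $\lceil(1-\gamma)m\rceil$ phrases. It truncates each of them to $W-\lfloor\theta B\rfloor+\lceil\log m\rceil$ bits, and concatenates the results to form $\zeta$.

The guesser cuts its input into pieces of this length. It extends each of the first $m$ pieces to $W$ bits in all possible ways. This gives at most $2^{\theta B}$ strings and makes all $J$ blocks $(1-\gamma)$-guessable.

Robust recovery must then output the first $J-1$ blocks, which determine $(J-1)m(W-B)$ uniform bits of the prompt. The hypothesis is equivalent to $(1-\gamma)(W-\theta B)<W-B$. Hence, when $J$ and $B/\log m$ are large,
$$|\zeta|\le J\big((1-\gamma)m+1\big)(W-\theta B+\log m+2)\le(J-1)m(W-B)-\Omega(mB).$$

Fix the keys and the verifier's coins. Each $\zeta$ yields polynomially many $(J-1)$-tuples of blocks. So at most $2^{|\zeta|}\,\mathrm{poly}(\lambda)$ values of those prompt bits can ever be recovered, which is a $2^{-\Omega(mB)}$ fraction of all values. Recovery therefore succeeds with negligible probability. ∎

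Taking $\theta=1+\varepsilon$ and $\gamma=0$ shows that the list size in Theorem 6.1 cannot be raised to $2^{(1+\varepsilon)B}$. Taking $\theta=1-\varepsilon$ and $\gamma=2\alpha\varepsilon$ shows that its tolerance $\alpha\varepsilon/40$ is within a factor of 80 of the best possible.
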